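\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pn}{\hat{\mathbb{P}}_n}
\newcommand{\expto}{\stackrel{\mathrm{exp}}{\longrightarrow}}

\title{A short proof of the convergence of the log-concave maximum likelihood estimator of a multidimensional density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cule and Samworth on the log-concave maximum likelihood estimator in $\R^d$. The theorem states that the sampling density, which need not be log-concave, has a unique best log-concave approximation in the Kullback--Leibler sense, and that the estimator converges to it almost surely in exponentially weighted norms. We begin with a selection principle for log-concave functions taking values in $[0,1]$, and apply it to the estimator divided by its own maximum. Comparing the estimator with its normalised square root shows that no limit obtained in this way is degenerate. This single comparison replaces the level set estimates, local lower bounds and tightness arguments of earlier proofs. The same argument gives the existence of the estimator and of its limit, and the only probabilistic limit theorem used is the strong law of large numbers.
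\end{abstract}

\section{Introduction}

Since the work of \citet{Grenander1956}, shape constraints have offered a way to estimate a density by maximum likelihood without choosing a bandwidth. Log-concavity is a constraint for which this works in every dimension. The univariate estimator was studied by \citet{Walther2002}, \citet{PWM2007} and \citet{DR2009}, and \citet{CSS2010} established the existence and uniqueness of the estimator $\hat f_n$ for a sample $X_1,\ldots,X_n$ from a density $f_0$ on $\R^d$.

The basic large-sample result is Theorem~4 of \citet{CS2010}. Under mild conditions on $f_0$, which do not include log-concavity, it provides a unique log-concave density $f^*$ at minimal Kullback--Leibler divergence from $f_0$. It further asserts that if $f^*(x) \leq e^{-a_0\|x\|+b_0}$ with $a_0>0$, then
\[
\int_{\R^d} e^{a\|x\|}|\hat f_n(x)-f^*(x)|\,dx \stackrel{a.s.}{\rightarrow} 0
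\]
for every $a<a_0$, with convergence in the corresponding supremum norm when $f^*$ is continuous. The original proof first bounds $\hat f_n$ above, and below on compact sets. It also uses uniform convergence of measures over the class of convex sets, Lebesgue's differentiation theorem, Prohorov's theorem and an inequality for Orlicz norms.

Two later approaches obtain convergence from continuity of the maximiser as a function of the underlying distribution. \citet[Theorems~2.2 and~2.15]{DSS2011} prove existence and continuity in Wasserstein distance; see also \citet[Section~7]{Samworth2018}. They use a bound on the volume of level sets, two lemmas on the mass of convex sets, a selection lemma for sequences with a common coercive majorant, Skorokhod's representation and Lipschitz approximation. \citet{BS2021} take existence as known and prove a quantitative Hellinger bound, by means of a moment comparison, estimates for isotropic log-concave densities and an analysis of Lipschitz majorants. These continuity theorems have consequences that we do not pursue. As proofs of the theorem above, both need a further result to reach the weighted norms, namely Proposition~2 of \citet{CS2010} or a counterpart such as Theorem~2.1 of \citet{SHD2011}.

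Much of the effort in these proofs goes into showing in advance that $\hat f_n$ can neither concentrate nor lose mass. In this paper, we pass to the limit first. The functions $u_n=\hat f_n/\sup \hat f_n$ take values in $[0,1]$, so a subsequential limit $u$ is available without any estimate. Since $\hat f_n$ has likelihood at least that of the density proportional to $\hat f_n^{1/2}$, a two-line calculation gives
\begin{equation}
\label{Eq:Idea}
\frac1n\sum_{i=1}^n \log u_n(X_i) \geq -2d\log 2.
\end{equation}
Fatou's lemma transfers this inequality to $u$, which therefore has a positive integral. The same application of Fatou's lemma identifies $u/\int u$ as $f^*$. Moreover, the convergence to $u$ controls suprema over spheres, so the weighted norms follow at once. None of the auxiliary results listed in the previous two paragraphs is needed, and we assume nothing from the theory of log-concave estimation, not even that $\hat f_n$ exists. What we believe to be new is the combination of normalisation by height with the square root comparison. The other ingredients are familiar, and are credited where they appear.

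Section~\ref{Sec:Convergence} contains the selection principle. In Section~\ref{Sec:Main}, we prove~(\ref{Eq:Idea}), pass to the limit and deduce the theorem. Two elementary facts about log-concave functions are proved in the Appendix.

\section{Convergence of log-concave functions}
\label{Sec:Convergence}

A function $v:\R^d\rightarrow[0,\infty)$ is log-concave if $v((1-t)x+ty)\geq v(x)^{1-t}v(y)^t$ for all $x,y\in\R^d$ and $t\in(0,1)$. Its upper level sets are convex. It is continuous off the boundary of $\{v>0\}$ \citep[Theorem~10.1]{Rockafellar1970}, and hence almost everywhere, because the boundary of a convex set is Lebesgue null. We start with a standard lemma on tails, which is proved in the Appendix; compare Lemma~1 of \citet{CS2010}.

\begin{lemma}
\label{Lemma:Tail}
Let $v:\R^d\rightarrow[0,1]$ be log-concave.
\begin{enumerate}
\item If $\alpha,R>0$ and $\sup_{\|x\|=R}v(x)<v(0)e^{-\alpha R}$, then $v(x)\leq e^{\alpha(R-\|x\|)}$ for all $x$.
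\item If $0<\int v<\infty$, then there are $a_0>0$ and $b_0\in\R$ with $v(x)\leq e^{-a_0\|x\|+b_0}$ for all $x$.
\end{enumerate}
\end{lemma}

We write $v_n\expto v$ if, whenever $a_0>0$ and $b_0\in\R$ satisfy $v(x)\leq e^{-a_0\|x\|+b_0}$ for all $x$, and $a<a_0$, we have
\[
\int_{\R^d}e^{a\|x\|}|v_n(x)-v(x)|\,dx\rightarrow0,
\]
and also $\sup_x e^{a\|x\|}|v_n(x)-v(x)|\rightarrow0$ in the case where $v$ is continuous. This notion does not depend on the choice of origin, since a translation changes the weights by bounded factors.

The limit constructed in the next result is the hypo-limit of variational analysis. Parts~(a) and~(b) are versions of known facts \citep[Chapter~7]{RW1998}; see also Lemma~4.2 of \citet{DSS2011}. We prove them directly. It matters here that no decay is assumed, and that the limit is allowed to vanish.

\begin{prop}
\label{Prop:Selection}
Every sequence of log-concave functions from $\R^d$ to $[0,1]$ has a subsequence $(u_n)$ for which there is an upper semi-continuous, log-concave $u:\R^d\rightarrow[0,1]$ with the following properties:
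\begin{enumerate}
\item $\limsup_n\sup_K u_n\leq\sup_K u$ for every non-empty compact set $K$.
\item $u_n\rightarrow u$ at every continuity point of $u$, and hence almost everywhere. If $u$ is continuous, the convergence is uniform on compact sets.
\item If $0<\int u<\infty$, then $u_n\expto u$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\mathcal B$ be the countable family of open balls with rational centre and radius. By a diagonal argument, choose a subsequence along which $\sup_B u_n$ has a limit $m(B)$ for every $B\in\mathcal B$, and set
\[
u(x)=\inf\{m(B):x\in B\in\mathcal B\}.
\]
Each set $\{u<c\}$ is a union of open balls, so $u$ is upper semi-continuous. If $(1-t)x+ty\in B\in\mathcal B$, choose $B'\ni x$ and $B''\ni y$ in $\mathcal B$ with $(1-t)B'+tB''\subseteq B$. By the log-concavity of each $u_n$,
\[
m(B)\geq m(B')^{1-t}m(B'')^t\geq u(x)^{1-t}u(y)^t.
\]
Taking the infimum over $B$ shows that $u$ is log-concave.

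(a) If $c>\sup_K u$, then finitely many balls with $m(B)<c$ cover $K$, so $\sup_K u_n<c$ for large $n$.

(b) Let $u$ be continuous at $x$, and let $c<u(x)<c'$. By the definition of $u$, there is a ball containing $x$ on which $u_n<c'$ for large $n$. For the lower bound, take a simplex with $x$ in its interior and vertices $x_0,\ldots,x_d$ in $\{u>c\}$. By the continuity of barycentric coordinates, there are balls $B_j\ni x_j$ in $\mathcal B$ and a neighbourhood $N$ of $x$ such that $N\subseteq\mathrm{conv}\{y_0,\ldots,y_d\}$ for every choice of $y_j\in B_j$. Since $m(B_j)>c$, for large $n$ the convex set $\{u_n>c\}$ meets every $B_j$, and so contains $N$. Thus $c<u_n<c'$ on a fixed neighbourhood of $x$ for all large $n$. This gives the first assertion, and a finite covering gives the second.

(c) Choose the origin to be a continuity point of $u$ with $u(0)>0$. Suppose that $u(x)\leq e^{-a_0\|x\|+b_0}$, and let $\max(a,0)<\alpha<a_0$. Fix $R$ so large that $\sup_{\|x\|=R}u(x)<u(0)e^{-\alpha R}$. By~(a) and~(b), the same strict inequality holds for $u_n$ when $n$ is large. Lemma~\ref{Lemma:Tail}(a), applied to $u_n$ and $u$, then gives
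\[
e^{a\|x\|}|u_n(x)-u(x)|\leq e^{\alpha R-(\alpha-a)\|x\|}\quad\text{for all }x.
\]
The right-hand side is integrable and vanishes at infinity. Convergence of the integral follows from~(b) and dominated convergence. For continuous $u$, convergence of the supremum follows from the second assertion of~(b).
\end{proof}

\section{Existence and convergence of the log-concave maximum likelihood estimator}
\label{Sec:Main}

Let $\F$ be the class of upper semi-continuous, log-concave densities on $\R^d$. The least upper semi-continuous majorant of a log-concave density belongs to $\F$ and agrees with it almost everywhere \citep[Theorem~7.4]{Rockafellar1970}. Passing to this version cannot lower a likelihood, preserves continuous upper bounds and leaves a continuous density unchanged, so as usual we may work within $\F$. Two members of $\F$ that agree almost everywhere are identical; see the Appendix.

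For $f\in\F$ and $y\in\R^d$, log-concavity gives
\begin{equation}
\label{Eq:Root}
f(y)^{1/2}\int_{\R^d}f(x)^{1/2}\,dx\leq\int_{\R^d}f\Bigl(\frac{x+y}2\Bigr)\,dx=2^d.
\end{equation}
In particular, $f$ is bounded and $f^{1/2}$ is integrable. For a Borel probability measure $P$, we may therefore define the log-likelihood $L(f,P)=\int\log f\,dP\in[-\infty,\infty)$ and the gap
\[
G(f,P)=\log\sup f-L(f,P)=-\int_{\R^d}\log\frac{f}{\sup f}\,dP\in[0,\infty].
\]
The following lemma says that a density with a large gap can be improved.

\begin{lemma}
\label{Lemma:Root}
If $f\in\F$ and $2d\log2<G(f,P)<\infty$, then there exists $\tilde f\in\F$ with $G(\tilde f,P)\leq2d\log2$ and $L(\tilde f,P)>L(f,P)$.
\end{lemma}

\begin{proof}
The density $g=f^{1/2}/\int f^{1/2}$ belongs to $\F$ and has $G(g,P)=\frac12G(f,P)$. By~(\ref{Eq:Root}), we have $g\geq2^{-d}(f\sup f)^{1/2}$, so
\[
L(g,P)\geq L(f,P)+\tfrac12G(f,P)-d\log2>L(f,P).
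\]
Repeat this step while the gap exceeds $2d\log2$. The gap is halved each time, so the process stops.
\end{proof}

Inequality~(\ref{Eq:Root}) is an elementary case of the known comparisons between R\'enyi entropies of a log-concave density; see \citet{FMW2016}. For an exact maximiser of $L(\cdot,P)$, one could also bound the gap by combining the stationarity conditions in Remark~2.3 of \citet{DSS2011} with the comparison of entropy and maximum density in \citet{BM2011}. Lemma~\ref{Lemma:Root} has the advantage of applying before a maximiser is known to exist. A pointwise lower bound on $f/\sup f$ for such a maximiser is obtained by other means in Lemma~9 of \citet{BS2021}.

Let $\mathcal P$ be the class of probability measures on $\R^d$ that have a finite first moment and are not concentrated on a hyperplane. A convex set with empty interior lies in a hyperplane, so for $P\in\mathcal P$ and any Borel log-concave function $v$,
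\begin{equation}
\label{Eq:Positive}
P(v>0)=1\quad\text{implies}\quad\int_{\R^d}v>0.
\end{equation}
Write $\mathcal Q_k$ for the partition of $\R^d$ into the dyadic cubes $2^{-k}(j+[0,1)^d)$, $j\in\mathbb Z^d$. The next lemma will give both existence and convergence. Its use of local suprema to bound a likelihood goes back to \citet{Wald1949}; a general treatment of consistency through hypo-convergence is given by \citet{RW2020}.

\begin{lemma}
\label{Lemma:Limit}
Let $P\in\mathcal P$, and let $(P_n)$ be probability measures with $P_n(Q)\rightarrow P(Q)$ for every dyadic cube $Q$. Suppose that $f_n\in\F$ satisfy
\[
G(f_n,P_n)\leq2d\log2\quad\text{and}\quad\ell:=\liminf_{n\rightarrow\infty}L(f_n,P_n)>-\infty.
\]
Then there exists $f\in\F$ with $L(f,P)\geq\ell$ such that $f_n\expto f$ along a subsequence.
\end{lemma}

\begin{proof}
Put $M_n=\sup f_n$ and $u_n=f_n/M_n$, and pass to a subsequence with limit $u$ as in Proposition~\ref{Prop:Selection}. Fix $k$, and let the sums below run over the cubes $Q\in\mathcal Q_k$ with $P(Q)>0$. All terms are non-negative, so by Fatou's lemma and Proposition~\ref{Prop:Selection}(a) applied to the closures $\bar Q$,
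\[
\liminf_n G(f_n,P_n)\geq\liminf_n\sum_Q P_n(Q)\Bigl(-\log\sup_{\bar Q}u_n\Bigr)\geq\sum_Q P(Q)\Bigl(-\log\sup_{\bar Q}u\Bigr).
\]
Since $u$ is upper semi-continuous, the step function equal to $\sup_{\bar Q}u$ on each $Q\in\mathcal Q_k$ decreases pointwise to $u$ as $k\rightarrow\infty$. By monotone convergence,
\begin{equation}
\label{Eq:Fatou}
-\int_{\R^d}\log u\,dP\leq\liminf_n G(f_n,P_n)\leq2d\log2.
\end{equation}
Hence $P(u>0)=1$, and $\int u>0$ by~(\ref{Eq:Positive}). On the other hand, $\int u_n=1/M_n\leq e^{-L(f_n,P_n)}$, so $\int u<\infty$ by Proposition~\ref{Prop:Selection}(b) and Fatou's lemma.

Proposition~\ref{Prop:Selection}(c) now gives $u_n\expto u$. By Lemma~\ref{Lemma:Tail}(b) we may take $a=0$, so $M_n\rightarrow M:=1/\int u$. The function $f=Mu$ belongs to $\F$, and $f_n\expto f$ because $|f_n-f|\leq M_n|u_n-u|+|M_n-M|u$. Finally, using~(\ref{Eq:Fatou}) again,
\[
L(f,P)\geq\log M-\liminf_n G(f_n,P_n)=\limsup_n L(f_n,P_n)\geq\ell. \qedhere
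\]
\end{proof}

We can now prove the theorem of \citet{CS2010}. Let $X_1,X_2,\ldots$ be independent, with common distribution $P_0$ having density $f_0$, and let $\Pn$ be the empirical measure of the first $n$ observations. The estimator $\hat f_n$ is the maximiser of $L(\cdot,\Pn)$ over $\F$; the proof shows that it is well defined for all $n\geq d+1$, almost surely. Put $d_{KL}(f_0,f)=\int f_0\log(f_0/f)$ and $\log_+x=\max(\log x,0)$.

\begin{thm}
\label{Thm:Main}
Suppose that $\int_{\R^d}\|x\|f_0(x)\,dx<\infty$ and $\int_{\R^d}f_0\log_+f_0<\infty$. Then $d_{KL}(f_0,\cdot)$ has a minimiser $f^*$ among log-concave densities, which is unique up to null sets. If $a_0>0$ and $b_0\in\R$ satisfy $f^*(x)\leq e^{-a_0\|x\|+b_0}$ for all $x$, then for every $a<a_0$,
\[
\int_{\R^d}e^{a\|x\|}|\hat f_n(x)-f^*(x)|\,dx\stackrel{a.s.}{\rightarrow}0.
\]
If in addition $f^*$ is continuous, then $\sup_{x\in\R^d}e^{a\|x\|}|\hat f_n(x)-f^*(x)|\stackrel{a.s.}{\rightarrow}0$.
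\end{thm}

\noindent\textbf{Remark:} Suitable constants $a_0$ and $b_0$ exist by Lemma~\ref{Lemma:Tail}(b). The original statement also requires the support of $f_0$ to have non-empty interior. We do not use that condition, which is already known to be dispensable from \citet{DSS2011}. The condition on $f_0\log_+f_0$ serves only to convert divergences into likelihoods.

\begin{proof}
We first show that, for every $P\in\mathcal P$, the function $L(\cdot,P)$ has a unique maximiser in $\F$. The density $g(x)\propto e^{-\|x\|}$ has $L(g,P)>-\infty$. By Lemma~\ref{Lemma:Root}, we may therefore choose $f_n\in\F$ with $G(f_n,P)\leq2d\log2$ and $L(f_n,P)\rightarrow L^*:=\sup_{f\in\F}L(f,P)\in(-\infty,\infty]$. Lemma~\ref{Lemma:Limit}, with $P_n=P$, shows that $L^*$ is attained, and so is finite. By Lemma~\ref{Lemma:Root} again, every maximiser has gap at most $2d\log2$.

For uniqueness we use the geometric mean, as in \citet{CSS2010}. If $f_1$ and $f_2$ are maximisers, then $\rho=\int(f_1f_2)^{1/2}$ is positive by~(\ref{Eq:Positive}). The density $(f_1f_2)^{1/2}/\rho\in\F$ has log-likelihood $L^*-\log\rho$, so $\rho\geq1$. Thus $\int(f_1^{1/2}-f_2^{1/2})^2=2-2\rho\leq0$, and $f_1=f_2$.

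Almost surely $X_1,\ldots,X_{d+1}$ are affinely independent, and then $\Pn\in\mathcal P$ for all $n\geq d+1$. So $\hat f_n$ is well defined and $G(\hat f_n,\Pn)\leq2d\log2$, which is~(\ref{Eq:Idea}). Also $P_0\in\mathcal P$; let $f^*$ be the maximiser of $L(\cdot,P_0)$. The function $f_0\log f_0$ lies between the integrable functions $f_0\log g+f_0-g$ and $f_0\log_+f_0$. Hence
\[
d_{KL}(f_0,f)=\int_{\R^d}f_0\log f_0-L(f,P_0),
\]
with the first term finite, and $f^*$ is the unique minimiser of $d_{KL}(f_0,\cdot)$ in $\F$.

The function $\log f^*$ is bounded above and $L(f^*,P_0)$ is finite, so $\log f^*$ is $P_0$-integrable. By the strong law of large numbers, with probability one we have $L(f^*,\Pn)\rightarrow L(f^*,P_0)$ and $\Pn(Q)\rightarrow P_0(Q)$ for each of the countably many dyadic cubes $Q$. On this event,
\[
\liminf_{n\rightarrow\infty}L(\hat f_n,\Pn)\geq\lim_{n\rightarrow\infty}L(f^*,\Pn)=L(f^*,P_0).
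\]
By Lemma~\ref{Lemma:Limit}, any subsequence of $(\hat f_n)$ contains a further subsequence along which $\hat f_n\expto f$, for some $f\in\F$ with $L(f,P_0)\geq L(f^*,P_0)$. Uniqueness forces $f=f^*$. Therefore $\hat f_n\expto f^*$ along the whole sequence, which gives both convergence statements.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{Lemma:Tail}]
(a) For $\|x\|\leq R$, the bound holds because $v\leq1$. For $\|x\|>R$, put $t=R/\|x\|$. The hypothesis implies that $v(0)>0$ and
\[
v(0)^{1-t}v(x)^t\leq v(tx)\leq v(0)e^{-\alpha R},
\]
so $v(x)\leq v(0)e^{-\alpha\|x\|}\leq e^{\alpha(R-\|x\|)}$.

(b) After a translation, $v$ is positive and continuous at the origin. The convex set $\{v\geq v(0)/3\}$ then contains a ball and has finite volume. It is bounded, because the convex hull of a fixed ball and a point $x$ has volume tending to infinity with $\|x\|$. Thus~(a) applies with $R$ large and $\alpha=1/R$.
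\end{proof}

Finally, we check that $f,g\in\F$ are identical if they agree almost everywhere. On the non-empty interior $U$ of $\{f>0\}$, the function $f$ is continuous, $g$ is upper semi-continuous and the two agree on a dense set, so $g\geq f$ on $U$. If $f(x)>0$ and $z\in U$, then $x_t=(1-t)x+tz\in U$ for $t\in(0,1)$, whence
\[
g(x)\geq\limsup_{t\searrow0}g(x_t)\geq\lim_{t\searrow0}f(x)^{1-t}f(z)^t=f(x).
\]
Thus $g\geq f$ everywhere, and $g=f$ by symmetry.

\end{document}
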